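# The Minimax Rates of Density Estimation for Sequentially Biased Data in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lower Bound, Minimax Rate, Density Estimation, Biased Data, Sequential Design, Sobolev Spaces.

**Abstract.** We determine how much can be gained in density estimation by choosing the bias of the sample. The $n$ observations are taken in $k$ rounds. The biasing functions may depend on earlier rounds, and the ratio of the supremum to the infimum of each is at most $\rho\le\infty$. For balls of densities in $W_r^N$ supported in $[0,1]^d$, with $N\in\mathbb N^+$, $1\le r<\infty$ and $N>d/r$, we find the minimax $L_p$ risk up to constants independent of $n$, $k$ and $\rho$. Let $p_*=r(2N+d)/d$. For $p<p_*$, no design improves the classical rate. For $p>p_*$, the $\ln n$ in that rate is replaced by the largest of $1$, $(\ln n)/\rho$ and the $k$-fold iterated logarithm of $n$. For $p=p_*$, it can be lowered to $\ln\ln n$ and no further. The same barrier $\ln\ln n$ appears for $p>p_*$ when $r$ is only known to lie in an interval.

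## Introduction

We study the estimation of a density $f$ from observations that are not drawn from $f$ itself. An observation with biasing function $g\ge0$ has density $gf/\int gf$. Often $g$ is imposed by the way the data are collected. But in a survey that screens people before an expensive measurement, or in a detector with an adjustable trigger, the experimenter sets $g$ and can revise it as data arrive. We ask whether biased data can then be better than direct data, and by how much.

For direct data, the rates over Besov balls were studied by Kerkyacharian and Picard [2] and by Donoho, Johnstone, Kerkyacharian and Picard [3]. For one fixed $g$ with $0<g_1\le g\le g_2<\infty$, Wang and Zhou [1] show that the $L_p$ risk over a ball of $W_r^N(\mathbb R)$ is at least of order

$$\max\Big\{\Big(\frac{\ln n}{n}\Big)^{\frac{N-1/r+1/p}{2(N-1/r)+1}},\ n^{-\frac N{2N+1}}\Big\},$$

as it is for direct data. Wavelet estimators for this model are given in [4]. Under $L_2$ risk, Efromovich [5] finds the constant ratio between biased and direct sample sizes of equal accuracy.

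Sequential designs have been studied in other models. Conditional sampling, where $g$ is an indicator, is used to test discrete distributions [6, 7]. In regression, active sampling helps for functions with additional structure [8, 9]. For sparse vectors, repeated screening removes a logarithm [10, 11], and little more is possible [12]. Agarwal, Agarwal, Assadi and Khanna [13] show that iterated logarithms govern the search for the most biased coins in a limited number of rounds. Our screening scheme, and the appearance of iterated logarithms, have their origin in [10, 11, 13].

To our knowledge, the rates for Sobolev balls under sequential biasing have not been determined. We find them for $N>d/r$, $r<\infty$ and all $1\le p\le\infty$. The bound of [1] holds for every choice of biasing functions made in advance, with no restriction on $g_2/g_1$. With two rounds and a growing ratio it can be beaten whenever $p\ge p_*$. For $p>p_*$, a well designed biased sample of size $n$ is worth of order $n\ln n$ direct observations, and no design is worth more.

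A further obstacle appears at $p=p_*$, and also when $r$ is unknown. A point lies in about $\ln n$ relevant dyadic cubes, a bump may be hidden in any of them, and all these scales share the same observations. We prove that this forces a term $\ln\ln n$, however many rounds are allowed. The proof averages over scales, as Spokoiny [14] does for adaptive testing, and controls the design by a stopping time at each point and a maximal inequality.

## Preliminaries

Throughout, $N,d\in\mathbb N^+$, $1\le r<\infty$ and $N>d/r$. We consider

$$\tilde W_r^N(L):=\{f\in W_r^N(\mathbb R^d): f\text{ is a density supported in }[0,1]^d,\ \|\nabla^Nf\|_r\le L\}.$$

We assume that this ball contains some $f_0$ with $\|\nabla^Nf_0\|_r<L$. By the Sobolev embedding, its members are continuous and bounded by a constant $M$. Put

$$s=\frac Nd,\qquad \tau=s-\frac1r+\frac12>\frac12,\qquad p_*=r(2s+1)=2r\tau+2>3,\qquad \alpha=\frac{s-1/r+1/p}{2(s-1/r)+1}.$$

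At $p=p_*$ we have $\alpha=s/(2s+1)$. We write $x\succ y$, or $y\prec x$, if $x\ge cy$ for all $n\ge n_*$, where $c>0$ and $n_*$ do not depend on $k$, $\rho$ or $f$. If both relations hold we write $x\asymp y$.

**Designs.** Let $\xi$ be auxiliary randomness and $\mathcal G_t=\sigma(\xi,Y_1,\dots,Y_t)$. Given $\mathcal G_{t-1}$, the observation $Y_t$ has density $g_tf/\int g_tf$, where $g_t\ge0$ is bounded and is determined by $\mathcal G_{t-1}$. If the denominator vanishes, a blank is returned.

A design has *$k$ rounds* if there are times $0=n_0\le n_1\le\dots\le n_k=n$ such that $n_i$ and all $g_t$ with $n_{i-1}<t\le n_i$ are determined by $\mathcal G_{n_{i-1}}$. It has *ratio $\rho$* if $\sup g_t\le\rho\inf g_t$ for all $t$, and $\rho=\infty$ imposes no condition. Thus $\rho=1$ is direct sampling, while $k=n$, $\rho=\infty$ allows every sequential design. Define

$$R_n(k,\rho):=\inf\ \sup_{f\in\tilde W_r^N(L)}E\|\hat f-f\|_p,$$

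where the infimum is over all such designs and all estimators.

**Bumps.** Fix a dyadic cube $B_0$ on which $f_0\ge c_0>0$, and put $C_1=1/(c_0^2|B_0|)$, where $|\cdot|$ denotes volume. Take $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $\|\phi\|_\infty=1$. For a dyadic cube $Q$, let $\phi_Q$ be the copy of $\phi$ on $Q$, multiplied by $|Q|^{-1/2}$. Then

$$\|\phi_Q\|_p=\|\phi\|_p|Q|^{1/p-1/2},\qquad \|\nabla^N\phi_Q\|_r=\|\nabla^N\phi\|_r|Q|^{-\tau}.$$

Given $\lambda>0$, put

$$a_Q=\lambda|Q|^{-1/2}/c_0,\qquad \gamma_Q=(\lambda|Q|^{-\tau}/\delta)^r,$$

and call $\gamma_Q$ the *cost* of $Q$. The constant $\delta\in(0,c_0/2]$ is chosen so small that, for disjoint cubes $Q\subset B_0$,

$$\sum_Q\gamma_Q\le1\quad\Longrightarrow\quad f_0+\lambda\sum_Q\phi_Q\in\tilde W_r^N(L).\tag{1}$$

Note that $\gamma_Q\le1$ implies $a_Q\le1/2$.

For the next two lemmas, fix any design, a dyadic cube $B$ and a density $f_*$ with $f_*\ge c_0$ on $B$. We consider dyadic cubes $Q\subset B$ with $a_Q\le1/2$. Let $P_*$ and $P_Q$ be the laws of the data under $f_*$ and $f_*+\lambda\phi_Q$. Let $\pi_t$ be the measure with density $g_tf_*/\int g_tf_*$, or zero in the case of a blank, and set

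$$I_t(Q)=a_Q^2\sum_{i\le t}\pi_i(Q).$$

This is nondecreasing in $t$ and $\mathcal G_{t-1}$-measurable. If $\mathsf n(B)$ is the number of observations in $B$, then $E_*\sum_{t\le n}\pi_t(B)=E_*\mathsf n(B)$.

**Lemma 1** Let $Q_1\supset\dots\supset Q_J$, $a_l=a_{Q_l}$ and $T\ge0$. Let $\sigma$ be the largest $t\le n$ with $\max_lI_t(Q_l)\le T$. Then $\sigma$ is a stopping time, and for $A\in\mathcal G_\sigma$,

$$\Big(\frac1J\sum_lP_{Q_l}(A)\Big)^2\le P_*(A)\,\frac1{J^2}\sum_{l,l'}\exp\Big(8T\,\frac{a_{l\wedge l'}}{a_{l\vee l'}}\Big).$$

**Proof.** Since $I_{t+1}$ is $\mathcal G_t$-measurable, $\sigma$ is a stopping time. Put $u_l=\lambda\phi_{Q_l}/f_*$ on $Q_l$ and $u_l=0$ elsewhere, so that $|u_l|\le a_l1_{Q_l}$. Taking the change of normalizing constant into account, the likelihood ratio of $P_{Q_l}$ to $P_*$ on $\mathcal G_t$ is

$$\Lambda_t^l=\prod_{i\le t}\frac{1+u_l(Y_i)}{1+\pi_i(u_l)},$$

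where blanks contribute the factor $1$. For $l\le l'$, the product of the $i$-th factors of $\Lambda^l$ and $\Lambda^{l'}$ has conditional $P_*$-mean

$$1+\frac{\pi_i\big((u_l-\pi_i(u_l))u_{l'}\big)}{(1+\pi_i(u_l))(1+\pi_i(u_{l'}))}\le1+8a_la_{l'}\pi_i(Q_{l'}).$$

Hence $\Lambda_t^l\Lambda_t^{l'}\exp(-8I_t(Q_{l'})a_l/a_{l'})$ is a supermartingale, and $E_*\Lambda_\sigma^l\Lambda_\sigma^{l'}\le\exp(8Ta_l/a_{l'})$. Apply the Cauchy–Schwarz inequality to $E_*[1_AJ^{-1}\sum_l\Lambda_\sigma^l]$. ∎

Take $J=1$. For a stopping time $\eta\le n$ we have $\{I_\eta(Q)\le T\}=\{\eta\le\sigma\}$. So for $A\in\mathcal G_\eta$,

$$P_Q(A\cap\{I_\eta(Q)\le T\})\le e^{4T}P_*(A)^{1/2}.\tag{2}$$

Using the event $\{\sigma<n\}$ with $T=1$, and Markov's inequality, we also get

$$P_Q(I_n(Q)>1)\le e^4\big(E_*I_n(Q)\big)^{1/2}.\tag{3}$$

**Lemma 2** Let $J\ge2$, and let $|B|\ge v_1>\dots>v_J$ be volumes of dyadic cubes, with $v_{l+1}\le v_l/J^2$ and $\lambda v_J^{-1/2}\le c_0/2$. Let $\operatorname{Av}$ denote the average over a uniform $l\in\{1,\dots,J\}$ and a uniform dyadic cube $Q\subset B$ of volume $v_l$. Then for any events $A_Q$,

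$$\operatorname{Av}P_Q(A_Q)\le\big(J\operatorname{Av}P_*(A_Q)\big)^{1/2}+\Big(\frac{24\lambda^2E_*\mathsf n(B)}{c_0^2|B|\ln J}\Big)^{1/2}.$$

**Proof.** Let $T=(\ln J)/8$. By (2) and Jensen's inequality, the first term bounds $\operatorname{Av}P_Q(A_Q\cap\{I_n(Q)\le T\})$.

For $x\in B$, let $Q_l(x)$ be the cube of volume $v_l$ containing $x$, and let $D_x=\{\max_lI_n(Q_l(x))>T\}$. This is the event $\{\sigma<n\}$ for the chain of cubes at $x$. Since $a_l/a_{l'}\le1/J$ for $l<l'$, Lemma 1 gives

$$\Big(\frac1J\sum_lP_{Q_l(x)}(D_x)\Big)^2\le(1+J^{1/J})P_*(D_x)\le3P_*(D_x).$$

For each outcome, the set of $x$ for which $D_x$ occurs is a union of cubes with $I_n(Q)>T$, that is, with $|Q|<\lambda^2\sum_t\pi_t(Q)/(c_0^2T)$. The maximal ones among them are disjoint. Summing over these and taking expectations,

$$\int_BP_*(D_x)\,dx\le\frac{\lambda^2E_*\mathsf n(B)}{c_0^2T}.$$

Averaging over $x$ shows that the second term bounds $\operatorname{Av}P_Q(I_n(Q)>T)$. ∎

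**Wavelets.** We use piecewise polynomial wavelets as in [15]. Fix an integer $\bar N\ge N$. Let $\mathcal D_j$ be the set of dyadic subcubes of the unit cube with volume $h=2^{-jd}$. Consider the functions on $Q$ that are polynomials of degree $<\bar N$ on each child of $Q$ and are orthogonal to all polynomials of degree $<\bar N$. For the unit cube we drop the orthogonality requirement. Let the vector $\psi_Q$ list an orthonormal basis of this space. Then $|\psi_Q|\prec|Q|^{-1/2}1_Q$, and $f=\sum_Q\beta_Q\cdot\psi_Q$ with $\beta_Q=\int f\psi_Q$.

**Lemma 3** For $f\in\tilde W_r^N(L)$ and $0<\lambda<1$,

$$\Big(\sum_{Q\in\mathcal D_j}|\beta_Q|^r\Big)^{1/r}\prec h^\tau,\tag{4}$$

$$\Big\|\sum_Q\min(|\beta_Q|,\lambda)|Q|^{-1/2}1_Q\Big\|_{p_*}\prec\lambda^{2s/(2s+1)}.\tag{5}$$

**Proof.** Let $\nu(Q)=\int_Q(1+|\nabla^Nf|^r)$ and $b_Q=|Q|^\tau\nu(Q)^{1/r}$. By Poincaré's inequality, some polynomial $P$ of degree $<N$ satisfies $\int_Q|f-P|\prec|Q|^s\int_Q|\nabla^Nf|$. Hölder's inequality then gives $|\beta_Q|\prec b_Q$, which also holds trivially for the unit cube. This proves (4).

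For (5) we use a partition of the kind introduced in [16]. Call $Q$ *heavy* if $b_Q>\lambda$. The heavy cubes form a finite tree containing the unit cube, and their non-heavy children $R$ partition the unit cube. For $Q\subset R$ we have $b_Q\le\lambda(|Q|/|R|)^\tau$. As $\tau>1/2$, the sum in (5) is $\prec\lambda|R|^{-1/2}$ on $R$. The $p_*$-th power of its norm is therefore

$$\prec\lambda^{p_*}\sum_R|R|^{-r\tau}\prec\lambda^{p_*}\sum_{Q\text{ heavy}}|Q|^{-r\tau}.$$

Every heavy cube contains a minimal heavy cube $Q'$. The cubes containing a given $Q'$ contribute $\prec|Q'|^{-r\tau}\le\lambda^{-r}\nu(Q')$ to the last sum. The cubes $Q'$ are disjoint, so the whole expression is $\prec\lambda^{p_*-r}$. This is (5). ∎

**Lemma 4** (Bernstein's inequality, [17]) Let $\Pi$ be a Poisson process with finite intensity measure $\Lambda$. If $|u|\le b$ and $\int u^2d\Lambda\le v$, then for $x>0$,

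$$P\Big(\Big|\sum_{y\in\Pi}u(y)-\int u\,d\Lambda\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

## Main results

Put $\ln^{(1)}n=\ln n$ and $\ln^{(k+1)}n=\max\{1,\ln\ln^{(k)}n\}$. Define

$$\ell=\max\Big\{\ln^{(k)}n,\ \frac{\ln n}\rho\Big\},\qquad\bar\ell=\max\{\ell,\ \ln\ln n\}.$$

**Theorem 5** Let $1\le r<\infty$, $N>d/r$ and $1\le p\le\infty$, and let $\tilde W_r^N(L)$ contain a density with $\|\nabla^Nf_0\|_r<L$. Then, uniformly in $1\le k\le n$ and $1\le\rho\le\infty$,

$$R_n(k,\rho)\asymp\begin{cases}n^{-\frac s{2s+1}},&p<p_*,\\[3pt](\bar\ell/n)^{\frac s{2s+1}},&p=p_*,\\[3pt](\ell/n)^{\frac{s-1/r+1/p}{2(s-1/r)+1}},&p>p_*.\end{cases}$$

Let $\ln^*n$ be the least $k$ with $\ln^{(k)}n=1$. For $p>p_*$, the theorem shows that the best rate $n^{-\alpha}$ is attained exactly when $\rho\succ\ln n$ and $k\ge\ln^*n-O(1)$. For $p=p_*$, rounds after the second do not improve the rate.

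In [1], $d=1$ and the support is an unknown interval of length at most $A$. The theorem covers this case after rescaling, since one direct observation in the first round confines the support to a known interval of length $2A$.

**Theorem 6** (i) Fix $d$, $\bar N$, $M$ and $q<\infty$. For each $n,k,\rho$ there is one procedure, with ratio $\rho$ and at most $\min(k,2)$ rounds, that has the following property. For every ball as in Theorem 5 with $N\le\bar N$, $p_*<q$ and densities bounded by $M$, and for every $p\in[1,q]\cup\{\infty\}$, its maximal risk is $\prec n^{-s/(2s+1)}$ if $p<p_*$ and $\prec(\bar\ell/n)^\alpha$ if $p\ge p_*$.

(ii) Let $1\le r_1<r_2<\infty$, $N>d/r_1$ and $p>r_2(2s+1)$. Let $\tilde W_{r_2}^N(L)$ contain a density with $\|\nabla^Nf_0\|_{r_2}<L$. Writing $\alpha=\alpha(r)$, we have

$$\inf\ \sup_{r_1\le r\le r_2}\ \sup_{f\in\tilde W_r^N(L)}(\bar\ell/n)^{-\alpha(r)}E\|\hat f-f\|_p\asymp1,$$

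where the infimum is over all estimators and all designs with $k$ rounds and ratio $\rho$.

**Proof of Theorem 5:** Steps 1–3 prove the lower bounds. In them the design and the estimator are arbitrary, and $\varepsilon\in(0,1)$ is a sufficiently small constant. Steps 4–6 prove the upper bounds.

*Step 1. For every $p$, the risk is $\succ(\ell/n)^\alpha$.*

Let $\lambda=(\varepsilon\ell/n)^{1/2}$, and let $h$ be the smallest dyadic volume with cost at most $1$, so that $h\asymp\lambda^{1/\tau}$. Take $f_*=f_0$, and let $\operatorname{Av}$ average over the dyadic cubes $Q\subset B_0$ of volume $h$. There are at least $n^{16b}$ of them, where $b=1/(48\tau)<1/16$.

By (1), the densities $f_Q=f_0+\lambda\phi_Q$ lie in the ball. Their mutual distances are at least $\Delta=\lambda\|\phi_Q\|_p\asymp\lambda^{2\alpha}$. Hence the events $A_Q=\{\|\hat f-f_Q\|_p<\Delta/2\}$ are disjoint, and (2) gives

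$$\operatorname{Av}P_Q(A_Q\cap\{I_n(Q)\le b\ln n\})\le n^{4b}n^{-8b}=o(1).$$

It suffices to prove

$$\operatorname{Av}P_Q(I_n(Q)>b\ln n)\le1/4,\tag{6}$$

because then $P_Q(A_Q)\le1/2$ for some $Q$, and the risk at $f_Q$ is at least $\Delta/4$. Note that for every outcome,

$$\operatorname{Av}I_n(Q)\le C_1n\lambda^2=C_1\varepsilon\ell.\tag{7}$$

If $\ell=(\ln n)/\rho$, then $\pi_t(Q)\le\rho Mh$ gives $I_n(Q)\le\varepsilon Mc_0^{-2}\ln n\le b\ln n$, so (6) holds. If $\ell=1$, then (6) follows from (3) and (7).

In the remaining case $\ell=\ln^{(k)}n>1$. Put $x_1=\ell$ and $x_{i+1}=e^{x_i}$, so that $x_k=\ln n$. Put $T_0=0$ and $T_i=bx_i$. If $I_n(Q)>T_k$, then one of the events

$$F_i=\{I_{n_{i-1}}(Q)\le T_{i-1},\ I_{n_i}(Q)>T_i\},\qquad1\le i\le k,$$

occurs. Round $i$ is planned at time $n_{i-1}$, so $I_{n_i}(Q)$ is $\mathcal G_{n_{i-1}}$-measurable. By (2) with $\eta=n_{i-1}$, Markov's inequality and (7),

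$$\operatorname{Av}P_Q(F_i)\le e^{4T_{i-1}}(C_1\varepsilon x_1/T_i)^{1/2}.$$

For $i=1$ this equals $(C_1\varepsilon/b)^{1/2}$. For $i\ge2$ it is at most $(C_1\varepsilon/b)^{1/2}x_{i-1}^{1/2}e^{-x_{i-1}/4}$. Since $x_{i+1}\ge x_i+1$, the sum over $i$ is at most $C\sqrt\varepsilon$, with $C$ independent of $k$. This proves (6).

*Step 2. For every $p$, the risk is $\succ n^{-s/(2s+1)}$.*

Let $\lambda=(\varepsilon/n)^{1/2}$, and let $h$ be the smallest dyadic volume with $h^{s+1/2}\ge\lambda/\delta$. For each dyadic $Q\subset B_0$ of volume $h$, add $\lambda\phi_Q$ to $f_0$ with probability $1/2$, independently. By (1), the resulting density always lies in the ball. Let

$$A_Q=\Big\{\int_Q|\hat f-f_0|\ge\lambda\|\phi_Q\|_1/2\Big\}.$$

Fix $Q$, condition on the other bumps, and let $f_*$ be the density without the bump at $Q$. By (2) and (3),

$$P_Q(A_Q)\le e^4P_*(A_Q)^{1/2}+e^4\big(a_Q^2E_*\mathsf n(Q)\big)^{1/2}.$$

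Average over $Q$ and the other bumps, and write $\bar P_1,\bar P_0$ for the averages of $P_Q(A_Q),P_*(A_Q)$. Each bump is absent with probability $1/2$ and $\sum_Q\mathsf n(Q)\le n$, so the average of $a_Q^2E_*\mathsf n(Q)$ is at most $2C_1\varepsilon$. Thus $\bar P_1\le e^4\bar P_0^{1/2}+1/4$, which implies $\bar P_0+1-\bar P_1\succ1$.

Each wrong decision contributes at least $\lambda\|\phi_Q\|_1/2$ to the $L_1$ error on $B_0$. The expected error is therefore $\succ\lambda h^{-1/2}\asymp n^{-s/(2s+1)}$, and the $L_p$ error is no smaller.

*Step 3. For $p=p_*$, the risk is $\succ(\ln\ln n/n)^{s/(2s+1)}$.*

Let $J=\lfloor\sqrt{\ln n}\rfloor$ and $\lambda=(\varepsilon\ln J/n)^{1/2}$. Let $v_J$ be the smallest dyadic volume with cost at most $1/32$. Choose dyadic volumes $v_1>\dots>v_J$ with

$$J^2\le v_l/v_{l+1}<2^dJ^2.\tag{8}$$

Then $v_1/v_J=n^{o(1)}$. The corresponding costs satisfy $n^{-o(1)}=\gamma_1<\dots<\gamma_J\le1/32$. Because $p=p_*$, the $p$-th power of the norm of a bump is proportional to its cost:

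$$\|\lambda\phi_Q\|_p^p=\Delta^p\gamma_Q,\qquad\Delta:=\|\phi\|_p\,\delta^{r/p}\lambda^{1-r/p}\asymp(\ln\ln n/n)^{s/(2s+1)}.$$

Split $B_0$ into $H$ equal dyadic blocks, where $1/\gamma_1\le H<2^d/\gamma_1$. Independently in each block, choose the scale $l$ with probability $1/(2HJ\gamma_l)$, and add $\lambda\phi_Q$ for a uniformly chosen cube $Q$ of volume $v_l$ in that block. With the remaining probability, which is at least $1/2$, leave the block empty. This defines a random density $f$.

The total cost $V$ of its bumps has mean $1/2$ and variance at most $\gamma_J/2\le1/64$. Hence $P(1/4\le V\le1)\ge3/4$. On this event $f$ lies in the ball and $\|f-f_0\|_p\le\Delta$. Define

$$A_Q=\Big\{\|\hat f-f_0\|_p\le2\Delta,\ \int_Q|\hat f-f_0|^p\ge(\Delta/2)^p\gamma_Q\Big\}.$$

Let $D$ be the total cost of those bumps of $f$ for which $A_Q$ occurs.

Fix a block $B$, condition on the other blocks, and let $f_*$ be the density with $B$ empty. At each scale at most $4^p/\gamma_l\le4^pH$ of the events $A_Q$ can occur together. So, in the notation of Lemma 2,

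$$J\operatorname{Av}P_*(A_Q)\le4^pJH^2v_1/|B_0|=n^{-1/(2\tau)+o(1)}.$$

Each block is empty with probability at least $1/2$. Hence the means of $E_*\mathsf n(B)$, summed over the blocks, total at most $2n$. Lemma 2 and Jensen's inequality give

$$ED=\frac1{2H}\sum_BE\big[\operatorname{Av}P_Q(A_Q)\big]\le o(1)+\frac12(48C_1\varepsilon)^{1/2}\le\frac1{32}.$$

Now consider $G=\{1/4\le V\le1,\ \|\hat f-f\|_p\le\Delta/8\}$. On $G$, a bump for which $A_Q$ fails satisfies $\int_Q|\hat f-f|^p\ge(\Delta/2)^p\gamma_Q$. Such bumps have total cost at most $4^{-p}\le1/8$, so $D\ge1/8$ on $G$. It follows that $P(G)\le1/4$.

With probability at least $1/2$, therefore, $f$ lies in the ball and $\|\hat f-f\|_p>\Delta/8$. The maximal risk is at least $\Delta/16$. Steps 1–3 give all the lower bounds.

*Step 4. The design and the estimator.*

Fix a finite $q>p_*$, with $q\ge p$ if $p<\infty$. We use one of two tunings.

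- Tuning A: $x_1=\bar\ell$ and $t_j=\lceil3x_1\rceil$.
- Tuning B: $x_1=\ell$ and $t_j=\lceil3x_1\rceil+|j-j_*|$.

In both, $\lambda=(x_1/n)^{1/2}$, and $j_*$ is the first level with $h\le\lambda^{1/\tau}$. We estimate coefficients only at the levels $j\le j_{\max}$ for which $h\ge(\ln n)^2/n$. For large $n$, both tunings satisfy $t_j\le(\ln n)^2$ at these levels, and

$$\sum_{j\le j_{\max}}e^{-(t_j-2x_1)}\le2.\tag{9}$$

Put $x_{i+1}=\min(e^{x_i},\ln n)$, and let $\kappa$ be the first index with $x_\kappa=\ln n$. Then $\kappa\le k$, and $\kappa\le2$ under tuning A. Since $e^x\ge2x$, we have $\sum_{i\le\kappa}x_i\le3\ln n$ and $\sum_{i\le\kappa}x_1/x_i\le3$. Set

$$m_0=m_1=\frac n{16},\quad\rho_0=\rho_1=1,\qquad m_i=\frac{nx_i}{16x_1},\quad\rho_i=\min(\rho,x_i^2)\quad(2\le i\le\kappa).$$

We take samples $0,1,\dots,\kappa$, whose sizes are independent Poisson variables with means $m_i/\rho_i$. As $x_1\rho\ge\ln n$, these means total at most $n/2$. If the sizes total more than $n$, we output $\hat f=0$. This adds an exponentially small term to the risk, so we analyse the procedure without this truncation. Write

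$$Z_Q^i=\frac1{m_i}\sum_{Y\text{ in sample }i}\psi_Q(Y).$$

The procedure forms *lists* of cubes from a single level, each with a *height* $t$. A list is *accepted* if the total volume of its cubes exceeds $e^{-t}$.

In round 1 we take samples 0 and 1 without bias. For each level $j\le j_{\max}$ and each integer $1\le t\le(\ln n)^2$, we form the list

$$S_j(t)=\{Q\in\mathcal D_j:|Z_Q^1|>K\sqrt{t/n}\}$$

of height $t$, where $K$ is a large constant. This part is a form of false discovery rate thresholding [18]. Put $\lambda_j=K\sqrt{t_j/n}$ and $S_j^1=S_j(t_j)$.

In round $i\ge2$, call level $j$ *open* if none of $S_j^1,\dots,S_j^{i-1}$ was accepted. Let $U_i$ be the union of the cubes of $S_j^{i-1}$ over all open levels. We take sample $i$ with the biasing function equal to $\rho_i$ on $U_i$ and to $1$ elsewhere. At each open level we form the list

$$S_j^i=\{Q\in S_j^{i-1}:|Z_Q^i|>\lambda_j\}\quad\text{of height }t_jx_i/x_1.$$

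A cube is *kept* if it belongs to an accepted list. The estimator is

$$\hat f=\sum_{Q\text{ kept}}Z_Q^0\cdot\psi_Q.$$

Every nonempty list of height at least $\ln n$ is accepted, because $h>1/n$. In particular this applies to the lists $S_j^\kappa$.

*Step 5. The error in one coefficient.*

By the acceptance rule and (9),

$$|U_i|\le\sum_je^{-t_jx_{i-1}/x_1}\le2e^{-2x_{i-1}}\le2/\rho_i.$$

So the normalizing constant $\mu_i$ of sample $i$ lies between $1$ and $\bar\mu=1+2M$, and $\mu_0=\mu_1=1$. Given the earlier rounds, on every cube that it tests, sample $i$ is a Poisson process with intensity $m_if/\mu_i$. The statistics $Z_Q^i$ within one level are therefore conditionally independent. By Lemma 4, conditionally on the earlier rounds,

$$P(|Z_Q^i-\beta_Q/\mu_i|>x)\le C\exp\Big(-\frac{cm_ix^2}{1+xh^{-1/2}}\Big),\qquad E|Z_Q^i-\beta_Q/\mu_i|^q\prec m_i^{-q/2}.\tag{10}$$

The second bound follows from the first because $m_ih\ge1$.

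Call $Q$ *small* if $|\beta_Q|\le n^{-1/2}$. All thresholds are at most $Kh^{1/2}$. By (10), we can choose $K=K(d,\bar N,M,q)$ so that a small cube enters a list of height $t$ with conditional probability at most $e^{-(q+4)t}$.

Put $\bar h=n^{-1/(2s+1)}$ and $\omega_j=\min(1,h/\bar h)$. Let $\zeta_j$ be $h$ plus the volume of the cubes of level $j$ that are not small. By (4), that volume is $\prec n^{r/2}h^{1+r\tau}=(h/\bar h)^{p_*/2}$, and it is at most $1$. Hence $\zeta_j\prec\omega_j$.

We claim that for a small cube $Q$ and a list $S$ of level $j$ and height $t$,

$$P(Q\in S,\ S\text{ is accepted})\le e^{-t}(2\zeta_j)^q.\tag{11}$$

If $e^{-t}\le2\zeta_j$, this follows from the choice of $K$. Otherwise, acceptance requires more than $y=e^{-t}/(2h)>1$ small cubes in $S$. Their number is a sum of conditionally independent indicators with mean at most $2ye^{-(q+3)t}$. By Chernoff's bound, the probability of acceptance is at most

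$$\big(2e\cdot e^{-(q+3)t}\big)^y\le e^{-(q+1)ty}.$$

Since $ty\ge t$ and $ty\ge t+\ln y=\ln(1/(2h))$, this is at most $e^{-t}(2h)^q$. This proves (11).

Summing (11) over the lists of level $j$, a small cube is kept with probability $\prec\omega_j^q$. Sample 0 is independent of the selection. So for every cube, small or not,

$$\big(E|Z_Q^0-\beta_Q|^q1_{\{Q\text{ kept}\}}\big)^{1/q}\prec\min(|\beta_Q|,n^{-1/2})+n^{-1/2}\omega_j.\tag{12}$$

Next suppose that $|\beta_Q|>2\bar\mu\lambda_j$. If $Q$ is not kept, then in some round $i$ it was tested and $|Z_Q^i|\le\lambda_j$. This forces $|Z_Q^i-\beta_Q/\mu_i|\ge|\beta_Q|/(2\bar\mu)$. By (10) and Markov's inequality,

$$|\beta_Q|^qP(Q\text{ is not kept})\prec\sum_im_i^{-q/2}\prec n^{-q/2}.$$

Writing $\hat\beta_Q=Z_Q^01_{\{Q\text{ kept}\}}$, we conclude that for every cube,

$$e_Q:=(E|\hat\beta_Q-\beta_Q|^q)^{1/q}\prec\min(|\beta_Q|,\lambda_j)+n^{-1/2}\omega_j.\tag{13}$$

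For $j>j_{\max}$ we have $\hat\beta_Q=0$. There all cubes are small for large $n$, by (4) and $\tau>1/2$, so (13) holds at these levels too.

*Step 6. Summation over the cubes.*

Let $u=p$ if $p<\infty$, and $u=q$ if $p=\infty$. The cubes of one level are disjoint, so

$$E\|\hat f-f\|_p\prec\sum_jh^{1/p-1/2}\Big(\sum_{Q\in\mathcal D_j}E|\hat\beta_Q-\beta_Q|^u\Big)^{1/u}.\tag{14}$$

The terms $n^{-1/2}\omega_j$ contribute $\prec n^{-1/2}\bar h^{1/p-1/2-1/u}$ to (14). For $p<\infty$ this equals $n^{-s/(2s+1)}$. For $p=\infty$ it equals $n^{-(s-1/q)/(2s+1)}$, which is at most $n^{-\alpha}$ because $q\ge p_*-2$. In all cases it is within the claimed rate.

First let $p>p_*$. Under either tuning, $\lambda_j\prec\lambda(1+|j-j_*|)^{1/2}$. By (4) and (13), the remaining part of (14) is

$$\prec\sum_jh^{1/p-1/2}\min\big\{h^\tau,\ \lambda_j^{1-r/u}h^{r\tau/u}\big\}.$$

Here $1/p-1/2+\tau>0$, while $1/p-1/2+r\tau/u\le(p_*/u-1)/2<0$. The terms thus decay geometrically on both sides of $j_*$, up to the factor $(1+|j-j_*|)^{1/2}$. The sum is $\prec\lambda^{2\alpha}=(x_1/n)^\alpha$. Tuning B gives $(\ell/n)^\alpha$, and tuning A gives $(\bar\ell/n)^\alpha$.

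Next let $p=p_*$, and use tuning A, so that $\lambda_j\prec\lambda$. In place of (14), apply Minkowski's inequality at each point, followed by (13) and (5):

$$(E\|\hat f-f\|_p^p)^{1/p}\prec\Big\|\sum_Qe_Q|Q|^{-1/2}1_Q\Big\|_p\prec\lambda^{2s/(2s+1)}+n^{-s/(2s+1)}\prec(\bar\ell/n)^{s/(2s+1)}.$$

Finally let $p<p_*$, again with tuning A. We may assume $p\ge r$. Put $w_j=1+\lceil2p\ln(1/\omega_j)\rceil$. A cube of level $j\le j_{\max}$ that is not kept satisfies at least one of the following:

- $|\beta_Q|\le2|Z_Q^1-\beta_Q|$;
- $|\beta_Q|\le2K\sqrt{w_j/n}$;
- $|\beta_Q|\le2|Z_Q^1|$ and $Q\in S_j(t)\setminus S_j(t+1)$ for some $t\ge w_j$.

In the third case $S_j(t)$ was not accepted, so it has at most $e^{-t}/h$ cubes. Also,

$$\sum_{t\ge w_j}e^{-t}(t+1)^{p/2}\prec e^{-w_j/2}\le\omega_j^p.$$

Together with (10) and (12), this gives

$$\sum_{Q\in\mathcal D_j}E|\hat\beta_Q-\beta_Q|^p\prec\sum_{Q\in\mathcal D_j}\min\big(|\beta_Q|,\sqrt{w_j/n}\big)^p+h^{-1}n^{-p/2}\omega_j^p,$$

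which also holds for $j>j_{\max}$. The last term has already been summed. By (4), the first contributes to (14) at most a constant times

$$\sum_j\sqrt{w_j}\,(nh)^{-1/2}\omega_j^{p_*/(2p)}\prec(n\bar h)^{-1/2}=n^{-s/(2s+1)},$$

where we used $p_*>p$. This completes the proof. ∎

**Proof of Theorem 6:** With tuning A, the procedure of Step 4 uses only $n,k,\rho,d,\bar N,M$ and $q$. Step 6 bounds its risk in all three ranges of $p$, which proves (i).

In (ii), all the balls are contained in $\tilde W_{r_1}^N(L)$, so one $M$ and one $q$ serve for all $r$. The exponents in the geometric sums of Step 6 stay away from zero on $[r_1,r_2]$. The constants are therefore uniform in $r$, and the upper bound follows.

If $\bar\ell=\ell$, the lower bound follows from Theorem 5. Suppose that $\bar\ell=\ln\ln n$. Since $\|\cdot\|_r\le\|\cdot\|_{r_2}$ on the unit cube, the same $f_0$ and $\delta$ work in (1) for all $r\in[r_1,r_2]$. Take $J$ and $\lambda$ as in Step 3, and write $\tau=\tau(r)$. Let $v_J$ be the smallest dyadic volume with $\lambda v_J^{-\tau(r_1)}\le\delta$, and choose $v_1,\dots,v_{J-1}$ by (8).

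Define $r^{(l)}$ by $\lambda v_l^{-\tau(r^{(l)})}=\delta$. Since $v_1/v_J=n^{o(1)}$, we have $r_1\le r^{(l)}\le r_1+o(1)\le r_2$. For $Q\subset B_0$ of volume $v_l$, the density $f_Q=f_0+\lambda\phi_Q$ lies in $\tilde W_{r^{(l)}}^N(L)$, and

$$\Delta_l:=\lambda\|\phi_Q\|_p\asymp(\ln\ln n/n)^{\alpha(r^{(l)})}$$

uniformly in $l$. The events $A_Q=\{\|\hat f-f_Q\|_p<\Delta_l/2\}$ are disjoint within each scale. Lemma 2, with $B=B_0$ and $f_*=f_0$, gives

$$\operatorname{Av}P_Q(A_Q)\le(Jv_1/|B_0|)^{1/2}+(24C_1\varepsilon)^{1/2}\le1/2.$$

Hence for some $l$ and some $Q$ of volume $v_l$, the risk at $f_Q$ is at least $\Delta_l/4$. ∎

## References

[1] J. Wang, Y. Zhou. The lower bound of density estimation for biased data in Sobolev spaces.

[2] G. Kerkyacharian, D. Picard. Density estimation in Besov spaces. *Statist. Probab. Lett.*, 13 (1992) 15-24.

[3] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.*, 24 (1996) 508-539.

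[4] J. Wang, Z. Geng, F. Jin. Optimal wavelet estimation of density derivatives for size-biased data. *Abstr. Appl. Anal.*, (2014) 512634.

[5] S. Efromovich. Density estimation for biased data. *Ann. Statist.*, 32 (2004) 1137-1161.

[6] S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. *SIAM J. Comput.*, 45 (2016) 1261-1296.

[7] C. L. Canonne, D. Ron, R. A. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 44 (2015) 540-616.

[8] R. Castro, R. Willett, R. Nowak. Faster rates in regression via active learning. *Adv. Neural Inf. Process. Syst.*, 18 (2005).

[9] A. D. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 41 (2013) 41-62.

[10] J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 57 (2011) 6222-6235.

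[11] M. L. Malloy, R. Nowak. Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory*, 60 (2014) 7862-7873.

[12] E. Arias-Castro, E. J. Candès, M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 59 (2013) 472-481.

[13] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. Mach. Learn. Res.*, 65 (2017) 39-75.

[14] V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24 (1996) 2477-2498.

[15] B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, 24 (1993) 246-262.

[16] M. Sh. Birman, M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73 (1967) 331-355.

[17] P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields*, 126 (2003) 103-153.

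[18] F. Abramovich, Y. Benjamini, D. L. Donoho, I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, 34 (2006) 584-653.
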